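\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}
\usepackage{algorithm, algorithmic}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\DeclareMathOperator{\diag}{\mathbf{diag}}

\ShortHeadings{A Sharp Threshold for Robust Inverse Optimal Transport}{}
\firstpageno{1}

\begin{document}

\title{How Far Can the Marginals Be Relaxed? A Sharp Computational Threshold for Robust Inverse Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\editor{}
\maketitle

\begin{abstract}
Robust inverse optimal transport (RIOT) learns a matching cost while replacing the empirical marginal constraints by regularized Wasserstein penalties of weight $\delta$. Without this relaxation, learning a bilinear cost is a convex problem. With it, the objective is non-convex and only local methods have been available. We determine how much relaxation is compatible with global optimization. The answer depends on one number $\Gamma$, which is computed from the data and equals $\delta$ times the larger ground-metric diameter when the empirical marginals are uniform. If $\Gamma\le1$, then for every convex class of costs all stationary points are global minimizers, the fitted matching is unique, and an explicit convex relaxation is exact. Spurious local minima and NP-hardness appear arbitrarily close above $1$. We give a polynomial-time algorithm for polyhedral cost classes whose additive error is arbitrarily small for $\Gamma\le 1$ and arbitrarily close to $\Gamma-1-\log\Gamma$ for $\Gamma>1$. We prove that this error is optimal for all $\Gamma\le2$ unless $\mathrm{P}=\mathrm{NP}$. The main tool is a bound on Sinkhorn potentials at stationary points, in which the triangle inequality gains a factor of two.
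\end{abstract}

\section{Introduction}\label{introduction}

Marriages, job placements and taxi rides are recorded as tables that count how often each type on one side of a market is paired with each type on the other. Inverse optimal transport explains such a table as the entropic transport plan of an unknown cost, and uses the fitted cost to predict matchings in other populations \citep{galichon2022cupid,dupuy2019estimating}. The row and column totals of the table are themselves noisy. For this reason \citet{li2019learning} introduced robust inverse optimal transport (RIOT), in which the marginals of the fitted plan are free and are tied to the observed ones by regularized Wasserstein penalties. The weight $\delta$ of the penalties is tuned by the user.

The penalties change the nature of the optimization problem. The likelihood is convex in the logarithm of the plan, while the penalties are convex in the plan itself, so the usual change of variables no longer settles the matter. \citet{li2019learning} use an alternating scheme, which comes with no global guarantee. This leaves a basic question: \emph{for which $\delta$ can the RIOT estimator be computed?}

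Let $D_u,D_v$ be the diameters of the two ground metrics in the penalties, and let $\lambda_u,\lambda_v$ be their regularization parameters. Let $\kappa_u,\kappa_v$ be the ratios of the largest to the smallest entry of the two empirical marginals. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\delta\max\Big\{D_u+\frac{2\log\kappa_u}{\lambda_u},\;D_v+\frac{2\log\kappa_v}{\lambda_v}\Big\},
\qquad
\psi(t)=\begin{cases}0,&t\le1,\\ t-1-\log t,&t>1.\end{cases}
\end{equation}
The number $\Gamma$ does not involve the features or the cost being learned, and it has no explicit dependence on the size of the table. We prove the following.
\begin{itemize}
\item \textbf{Below the threshold.} If $\Gamma\le1$, every stationary point is a global minimizer, all stationary points give the same plan, and this plan solves an explicit convex program (Proposition~\ref{prop:global}). This holds for any convex class of costs, including bilinear costs and the cone of distance matrices.
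\item \textbf{An algorithm for every $\Gamma$.} For a positive table and a polyhedral cost class, RIOT can be solved to additive error $\psi(\Gamma)+\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ (Proposition~\ref{prop:algorithm}).
\item \textbf{Above the threshold.} For $1<\gamma\le2$, achieving error $\psi(\gamma)-\epsilon$ on the instances with $\Gamma\le\gamma$ is NP-hard, already for bilinear costs (Proposition~\ref{prop:hard}). Some of these instances have local minimizers that are not global (Corollary~\ref{cor:spurious}).
\end{itemize}
Uniqueness and tractability therefore end at the same point, and the best polynomial-time error is exactly $\psi(\Gamma)$ on the whole range $\Gamma\le2$. Each of the two terms in \eqref{eq:Gamma} can cause hardness by itself, so neither coefficient can be lowered.

The mechanism is as follows. At a stationary point, the penalties multiply cell $(i,j)$ of the plan by a weight $1+z_i+w_j$, where $\bs z$ and $\bs w$ are centered Sinkhorn potentials. Positive weights certify global optimality. A negative weight rewards the model for moving mass into a cell, and choosing such cells can encode a combinatorial problem. The main work is to bound the weights from below. Controlling each potential separately by its oscillation loses a factor of two, and for general ground costs this loss is real. For metrics we recover it by playing the two sides of the market against each other.

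Section~\ref{related} discusses earlier work and Section~\ref{background} fixes notation. Section~\ref{model} treats the regime $\Gamma\le1$, Section~\ref{derivation} derives the algorithm, and Section~\ref{hard} constructs the hard instances. Section~\ref{conclusion} lists what remains open. Three lemmas are proved in the appendices.

\section{Related Work}\label{related}
Our results touch three lines of research.

\subsection{Convex Formulations of Inverse Optimal Transport}
With the marginals fixed, maximum likelihood for a linearly parametrized cost is a convex problem \citep{dupuy2019estimating,carlier2023sista}. The closest result to ours is that of \citet{ma2020learning}, who turn the bilevel problem into one convex problem in the cost and the two potentials. It has been extended to Bregman regularizers \citep{bao2025well} and to several observed plans \citep{bao2026learning}. None of these formulations contains the marginal penalties of RIOT. \citet{andrade2025learning} do relax the marginals, but they relax them inside the forward problem and minimize a Fenchel--Young loss. That gives a different estimator, which is convex by construction. We keep the RIOT objective as it is. To our knowledge, neither a global optimality theorem nor a hardness theorem was known for it.

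\subsection{Exact Relaxations and Sinkhorn Potentials}
Replacing a non-convex equality by a convex inequality, and proving tightness from the sign of a multiplier, is a familiar device. It is used in geometric programming \citep{boyd2007tutorial} and in optimal power flow \citep{lavaei2012zero}, and we borrow it. Our contribution is the sharp condition under which the multipliers have the right sign. Oscillation bounds for Sinkhorn potentials are standard \citep[see][]{peyre2019computational}, but they are not strong enough for this purpose.

The difficulty comes from the entropic bias of the penalty \citep{feydy2019interpolating}. A penalty minimized at the empirical marginals would simply return the fixed-marginal estimator, since that estimator also maximizes the likelihood over free marginals.

\subsection{Hardness of Transport Problems}
NP-hardness is known for Wasserstein barycenters \citep{altschuler2022wasserstein} and for a latent-state model that identifies a drift from marginal laws \citep{marecek2026identifying}. In our instances the cost is linear in the parameter and the fixed-marginal problem is convex, so the marginal penalty is the only source of hardness. We encode independent sets by linear inequalities, as is done for maximum feasible subsystems \citep{amaldi1995complexity}, and take the gap from the 2-to-2 Games Theorem.

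\section{Background and Preliminaries}\label{background}
We write $\Sigma_d$ for the probability vectors in $\Rbb^d$ and $\Sigma_{m\times n}$ for the nonnegative matrices with total sum one. The cone $\mathcal M^d$ consists of the symmetric nonnegative matrices with zero diagonal that satisfy the triangle inequality. The functions $\exp$, $\log$ and the product $\odot$ act entrywise, and $\|\cdot\|_1$ is the sum of absolute entries.

\subsection{Regularized Optimal Transport}
For $\lambda>0$, let
\[
d_\lambda(C,\bs\mu,\bs\nu)=\min\Big\{\langle Q,C\rangle+\frac1\lambda\sum_{i,j}Q_{ij}(\log Q_{ij}-1)\;:\;Q\ge0,\ Q\bs1=\bs\mu,\ Q^T\bs1=\bs\nu\Big\},
\]
and denote the minimizer by $\pi^\lambda(C,\bs\mu,\bs\nu)$. We use the following standard facts \citep{cuturi2013sinkhorn,peyre2019computational}. For positive marginals, the minimizer is the unique coupling of the form $\diag(\bs\alpha)K\diag(\bs\beta)$ with $K=e^{-\lambda C}$ and $\bs\alpha,\bs\beta>0$, and it depends smoothly on $(C,\bs\mu,\bs\nu)$. The function $\bs\mu\mapsto d_\lambda(C,\bs\mu,\bs\nu)$ is convex and continuous on the simplex. In the interior its gradient is $\lambda^{-1}\log\bs\alpha$, up to an additive constant.

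\subsection{The RIOT Problem}
The data are a table $\hat\pi\in\Sigma_{m\times n}$ with positive marginals $\hat{\bs\mu},\hat{\bs\nu}$, ground metrics $C_u\in\mathcal M^m$ and $C_v\in\mathcal M^n$ with largest entries $D_u$ and $D_v$, and parameters $\delta,\lambda,\lambda_u,\lambda_v>0$. The table may contain zeros unless we say otherwise. Put
\[
R(\pi)=d_{\lambda_u}(C_u,\pi\bs1,\hat{\bs\mu})+d_{\lambda_v}(C_v,\pi^T\bs1,\hat{\bs\nu}),
\qquad
F_\delta(\pi)=-\langle\hat\pi,\log\pi\rangle+\delta R(\pi).
\]
Given a nonempty convex set $\Cc$ of cost matrices, the problem of \citet{li2019learning} is
\begin{equation}\label{eq:riot}
\min_{C\in\Cc,\ \bs\mu\in\Sigma_m,\ \bs\nu\in\Sigma_n}F_\delta\big(\pi^\lambda(C,\bs\mu,\bs\nu)\big).
\end{equation}
The main example is the bilinear class $\Cc=\{U^TAV\}$, where $U,V$ are feature matrices and $A$ ranges over all interaction matrices. Corollary~\ref{cor:kernel} covers their nonlinear kernels with $A$ held fixed.

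The objective is infinite if a marginal has a zero entry, so we consider only $\bs\mu,\bs\nu>0$. The \emph{feasible plans} are then the matrices $e^X$ of total sum one with $X$ in the convex set
\[
\Xc=\{\bs a\bs1^T+\bs1\bs b^T-\lambda C:\ \bs a\in\Rbb^m,\ \bs b\in\Rbb^n,\ C\in\Cc\}.
\]
A point $(C,\bs\mu,\bs\nu)$ is \emph{stationary} if the objective has nonnegative derivative in every feasible direction. Every local minimizer is stationary. If $\hat\pi>0$ and $\Cc$ is a polyhedron, then $\Xc$ is closed and the sublevel sets are compact in $X$, so a minimizer exists.

For a positive plan $\pi$ with marginals $\bs\mu,\bs\nu$, let $\bs z$ and $\bs w$ be the gradients of $\delta d_{\lambda_u}(C_u,\cdot,\hat{\bs\mu})$ at $\bs\mu$ and of $\delta d_{\lambda_v}(C_v,\cdot,\hat{\bs\nu})$ at $\bs\nu$. We center them so that $\langle\bs z,\bs\mu\rangle=\langle\bs w,\bs\nu\rangle=0$, and set
\begin{equation}\label{eq:weights}
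S_{ij}=1+z_i+w_j,\qquad \sigma=S\odot\pi .
\end{equation}
The entries of $\sigma$ sum to one, but they may be negative.

Finally, with $W=2(D_u+D_v+m/\lambda_u+n/\lambda_v)$, we have the crude bounds
\begin{equation}\label{eq:crude}
|R(\pi)-R(\pi')|\le W\|\pi-\pi'\|_1^{1/2},\qquad S_{ij}\le1+\delta W .
\end{equation}
To see this, write $\log\bs\alpha=\log\bs\mu-\log K\bs\beta$ with $K=e^{-\lambda_uC_u}$, and note that $\log K\bs\beta$ has oscillation at most $\lambda_uD_u$. Hence $z_i\le\delta(D_u+\lambda_u^{-1}\log m)$, and $d_{\lambda_u}(C_u,\bs\mu,\hat{\bs\mu})-\lambda_u^{-1}\sum_i\mu_i\log\mu_i$ is $D_u$-Lipschitz in $\|\cdot\|_1$. The entropy is handled by $|x\log x-y\log y|\le2|x-y|^{1/2}$ on $[0,1]$. The other side is identical.

\section{Learning to Match Below the Threshold}\label{model}
We first describe the stationary points, and then show that they are global minimizers when $\Gamma\le1$.

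\subsection{Weights at a Stationary Point}
In a log-linear model, maximum likelihood matches the moments of the fitted plan to those of the data. RIOT matches the moments of the reweighted plan $\sigma$ instead.

\begin{lemma}\label{lemma:stationary}
Let $\pi$ be the plan of a stationary point of \eqref{eq:riot}. Then $\sigma\bs1=\hat{\bs\mu}$ and $\sigma^T\bs1=\hat{\bs\nu}$. Moreover, for all $X\in\Xc$, $P\in\Sigma_{m\times n}$ and $t\ge0$, with $Y=X-\log\pi$,
\begin{equation}\label{eq:master}
-\langle\hat\pi,X\rangle+t\delta R(P)-F_{t\delta}(\pi)\ \ge\ -\langle\sigma,Y\rangle+t\langle S,P\rangle-t .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stationary}.
\end{proof}

The next lemma is the core of the paper. It uses only the two marginal equations, which is why $\Gamma$ does not depend on the cost class.

\begin{lemma}\label{lemma:key}
Let $\pi\in\Sigma_{m\times n}$ be positive, and suppose that $\sigma\bs1=\hat{\bs\mu}$ and $\sigma^T\bs1=\hat{\bs\nu}$. Then $S_{ij}\ge1-\Gamma$ for all $i,j$, and the inequality is strict if $\Gamma>0$.
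\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

For uniform marginals, the proof shows that on a suitably chosen side either $-\min\bs w\le\max\bs z$ and $\bs z$ has oscillation at most $\Gamma$, or
\[
-2\min\bs z+\max\bs z-\max\bs w\le\Gamma .
\]
The coefficient $2$ comes from the inequality $(K\bs\beta)_k^2\le\bs\beta^TK\bs\beta$. This looks like Cauchy--Schwarz, but for $\bs\beta\ge0$ it follows from the triangle inequality alone, and $K$ need not be positive semidefinite.

\subsection{Global Optimality and an Exact Convex Relaxation}
We separate the two roles of the plan. Its logarithm $X$ enters the likelihood, a second copy $P$ enters the penalty, and the equation $e^X=P$ is relaxed:
\begin{equation}\label{eq:relax}
\min_{X\in\Xc,\ P\in\Sigma_{m\times n}}\ -\langle\hat\pi,X\rangle+\delta R(P)\qquad\text{s.t.}\quad e^{X_{ij}}\le P_{ij}\ \text{ for all } i,j .
\end{equation}
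This problem is convex. If $\Cc$ is a polyhedron, writing out the two couplings inside $R$ makes it an exponential cone program.

\begin{proposition}\label{prop:global}
Suppose $\Gamma\le1$, and let $\pi$ be the plan of a stationary point of \eqref{eq:riot}. Then every feasible plan $\pi'\ne\pi$ has $F_\delta(\pi')>F_\delta(\pi)$, and $(\log\pi,\pi)$ is the unique solution of \eqref{eq:relax}. In particular, all stationary points are global minimizers and have the same plan.
\end{proposition}
\begin{proof}
Since $\langle S,e^X\rangle=\langle\sigma,e^Y\rangle$ and the entries of $\sigma$ sum to one, \eqref{eq:master} with $t=1$ reads
\begin{equation}\label{eq:certificate}
-\langle\hat\pi,X\rangle+\delta R(P)-F_\delta(\pi)\ \ge\ \sum_{i,j}\sigma_{ij}\big(e^{Y_{ij}}-1-Y_{ij}\big)+\langle S,P-e^X\rangle .
\end{equation}
By Lemmas~\ref{lemma:stationary} and~\ref{lemma:key}, $S$ and $\sigma$ are positive. On the feasible set of \eqref{eq:relax} the right side is therefore nonnegative, and it vanishes only if $Y=0$ and $P=e^X$. This proves the claim about \eqref{eq:relax}. Taking $(X,P)=(\log\pi',\pi')$ proves the claim about $\pi'$.
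\end{proof}

So when $\Gamma\le 1$, any local method that reaches a stationary point has found the estimator. The cost itself is determined up to the usual additive terms $\bs a\bs1^T+\bs1\bs b^T$.

\subsection{Nonlinear Kernels}
The set of kernel costs $C(A)=f(U^TAV)$ need not be convex, and then the fixed-marginal problem is already non-convex. Below the threshold, the optimization over the marginals adds no ambiguity of its own.

\begin{corollary}\label{cor:kernel}
Suppose $\Gamma\le1$. For every fixed cost matrix $C$, the function $(\bs\mu,\bs\nu)\mapsto F_\delta(\pi^\lambda(C,\bs\mu,\bs\nu))$ has exactly one stationary point. It is the global minimizer and is given by \eqref{eq:relax} with $\Cc=\{C\}$.
\end{corollary}
\begin{proof}
For $\Cc=\{C\}$, replacing $\hat\pi$ by the positive matrix $\hat{\bs\mu}\hat{\bs\nu}^T$ changes the objective by a constant. Hence a minimizer exists, and Proposition~\ref{prop:global} applies.
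\end{proof}

The condition is mild at the scale used in practice. For example, \citet{li2019learning} run synthetic experiments with $\lambda_u=\lambda_v=1$ and $\delta=0.01$. For these values the condition asks that $D+2\log\kappa\le100$ on each side.

\section{Derivation of the Algorithm}\label{derivation}
When $\Gamma>1$, we lower $\delta$ until the threshold is met and solve the resulting convex problem. We first bound the loss from this step and then the running time.

\subsection{Reducing the Penalty Weight}
\begin{proposition}\label{prop:shrink}
Let $t\ge\max\{1,\Gamma\}$, and let $\pi$ be the plan of a stationary point of \eqref{eq:riot} with $\delta$ replaced by $\delta/t$. Then $F_\delta(\pi)\le F_\delta(\pi')+\psi(t)$ for every feasible plan $\pi'$.
\end{proposition}
\begin{proof}
The instance with weight $\delta/t$ has parameter $\Gamma/t\le1$, so its matrix $\sigma$ is positive. Apply \eqref{eq:master} to this instance with $X=\log\pi'$ and $P=\pi'$. Since $te^y-y\ge1+\log t$ for all real $y$,
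\[
F_\delta(\pi')-F_\delta(\pi)\ \ge\ \sum_{i,j}\sigma_{ij}\big(te^{Y_{ij}}-Y_{ij}\big)-t\ \ge\ 1+\log t-t .
\]
\end{proof}

\subsection{Running Time}
We assume that all inputs are rational, that $\hat\pi>0$, and that $\Cc$ is a polyhedron given by linear inequalities or by a linear parametrization. A solution is reported as a rational triple $(C,\bs a,\bs b)$. It stands for the plan proportional to $\exp(\bs a\bs1^T+\bs1\bs b^T-\lambda C)$.

We use the ellipsoid method in the following form \citep[Chapter~4]{grotschel1988geometric}. Let a continuous convex function on a rational polytope have a known bound on its absolute value, and suppose it can be evaluated to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. Then an $\epsilon$-minimizer can be found in time polynomial in the same quantities and the bit size of the bound. Applied to transport polytopes and combined with \eqref{eq:crude}, this shows that $R$ and $F_\delta$ can be evaluated in polynomial time.

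\begin{algorithm}[ht]
\caption{RIOT with a global guarantee}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} an instance of \eqref{eq:riot} and an accuracy $\epsilon\in(0,1]$
\STATE choose a rational $t$ with $\epsilon/4\le t-\max\{1,\Gamma\}\le\epsilon/2$
\STATE $\zeta\gets\epsilon/(4t)$, \quad $\xi\gets\epsilon^2/(8+10\delta W)^2$
\STATE $J(X,P)\gets-\langle\hat\pi,X\rangle+(\delta/t)R(P)+(2+\delta W)\sum_{i,j}\max\{e^{X_{ij}}-P_{ij},0\}$
\STATE minimize the convex function $J$ over $\Xc\times\Sigma_{m\times n}$ to accuracy $\zeta\xi^2$
\STATE {\bfseries return} the triple $(C,\bs a,\bs b)$ that represents $X$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algorithm}
Algorithm~\ref{alg:main} can be run in time polynomial in the input size and $\log(1/\epsilon)$. Its output plan $\tilde\pi$ satisfies
$F_\delta(\tilde\pi)\le\min F_\delta+\psi(\Gamma)+\epsilon$, where the minimum is over feasible plans.
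\end{proposition}
\begin{proof}
Let $\pi$ minimize $F_{\delta/t}$. Since $1-\Gamma/t\ge\zeta$, Lemma~\ref{lemma:key} and \eqref{eq:crude} give $\zeta\le S_{ij}\le1+\delta W$ for its weights. Inequality \eqref{eq:certificate} holds for all $(X,P)\in\Xc\times\Sigma_{m\times n}$. Together with $e^y-1-y\ge(e^{y/2}-1)^2$, it yields
\begin{equation}\label{eq:growth}
J(X,P)-F_{\delta/t}(\pi)\ \ge\ \zeta\big(\|e^{X/2}-\sqrt\pi\|_F^2+\|P-e^X\|_1\big).
\end{equation}
So $J$ is minimized at $(\log\pi,\pi)$, with value $F_{\delta/t}(\pi)$.

\emph{Accuracy.} For the computed pair, \eqref{eq:growth} and Cauchy--Schwarz give $\|e^X-\pi\|_1\le3\xi$ and $\|P-\pi\|_1\le4\xi$. The output is $\tilde\pi=e^X/Z$ with $|Z-1|\le3\xi$, so $\|\tilde\pi-\pi\|_1\le6\xi$. From $J(X,P)\le F_{\delta/t}(\pi)+\xi$ and \eqref{eq:crude},
\[
-\langle\hat\pi,X\rangle\le-\langle\hat\pi,\log\pi\rangle+\xi+2\delta W\sqrt\xi .
\]
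Adding $\log Z\le3\xi$ and $\delta R(\tilde\pi)\le\delta R(\pi)+3\delta W\sqrt\xi$, we obtain
\[
F_\delta(\tilde\pi)\le F_\delta(\pi)+(4+5\delta W)\sqrt\xi=F_\delta(\pi)+\epsilon/2 .
\]
Proposition~\ref{prop:shrink} and $\psi(t)\le\psi(\Gamma)+\epsilon/2$ give the stated error.

\emph{Time.} Pick $C^0\in\Cc$ of polynomial bit size. Comparing $\pi$ with the plan proportional to $e^{-\lambda C^0}$ shows that $-B\le\log\pi_{ij}\le0$, where
\[
B=\big(2\lambda\max_{i,j}|C^0_{ij}|+mn+2\delta W\big)\big/\min_{i,j}\hat\pi_{ij}.
\]
By Cramer's rule, every $X\in\Xc\cap[-B,0]^{m\times n}$ has a representation $(C,\bs a,\bs b)$ whose entries are at most exponential in the input size. After adding these bounds, $J$ is to be minimized over a rational polytope of polynomial size that contains its minimizer, and the ellipsoid method applies.
\end{proof}

\section{Hard Instances}\label{hard}
We now show that the threshold and the function $\psi$ are both sharp.

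\begin{proposition}\label{prop:hard}
Fix a rational $\gamma\in(1,2]$ and $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a plan with $F_\delta\le\min F_\delta+\psi(\gamma)-\epsilon$ on all instances with $\Gamma\le\gamma$. This remains true for positive tables, bilinear costs with scalar item features, and fixed values of $\delta,\lambda,\lambda_u,\lambda_v$, under either one of the following restrictions:
\begin{itemize}
\item[(a)] the empirical marginals are uniform;
\item[(b)] $C_u=0$ and $C_v=0$.
\end{itemize}
\end{proposition}

We rely on one consequence of the 2-to-2 Games Theorem \citep{khot2017independent,dinur2018towards,khot2018pseudorandom}. For every fixed $\epsilon_0>0$, it is NP-hard to distinguish $N$-vertex graphs with an independent set of size at least $N/4$ from those with no independent set larger than $\epsilon_0N$. (The theorem allows any constant below $1-1/\sqrt2$ in place of $1/4$.)

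\subsection{Construction}
Let $(\Vc,\Ec)$ be a graph with $N$ vertices and $E\ge1$ edges. Let $\eta\le1/6$ be a small constant with $1/\eta$ an integer, and set
\[
\delta=\lambda=1,\qquad\lambda_u=\lambda_v=1/\eta,\qquad \ell=\log(1/\eta),\qquad L=6E/\eta^2 .
\]
In case (a) take $D=\gamma$ and $\kappa=1$. In case (b) take $D=0$ and $\kappa=\lfloor e^{\gamma/(2\eta)}\rfloor$.

\emph{Classes.} Users fall into classes $r\in\{0\}\cup\Vc\cup\Ec$, with the following masses $\hat f_r$ and features $\bs u_r\in\Rbb^N$. Here $\bs e_k$ is the $k$th unit vector.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
class $r$ & $0$ & vertex $k$ & edge $\{k,l\}$\\ \hline
mass $\hat f_r$ & $1-2\eta$ & $\eta/N$ & $\eta/E$\\ \hline
feature $\bs u_r$ & $\bs 0$ & $\bs e_k$ & $L(\bs e_k+\bs e_l)$\\ \hline
\end{tabular}
\end{center}
Items fall into class $0$, with mass $1-\eta$ and feature $0$, and class $1$, with mass $\eta$ and feature $-1$. The interaction matrix is thus a vector $\bs x\in\Rbb^N$. The table of class totals is
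\[
\hat q_{01}=\eta-2\eta/L,\qquad \hat q_{r1}=\hat f_r/L\quad(r\ne0),\qquad \hat q_{r0}=\hat f_r-\hat q_{r1}.
\]

\emph{Types.} Call the vertex classes and item class $1$ \emph{central}. Let $M$ be the least multiple of $NE/\eta$ with $M\ge9^{1/\eta}$. Split each central class into types of mass $1/(\kappa M)$ and every other class into types of mass $1/M$. Types inherit the feature of their class, and $\hat\pi$ spreads each entry of $\hat q$ evenly over its block.

\emph{Ground metrics.} On each side, put $\omega_i=0$ for central types and $\omega_i=D/2$ for the others. The distance between distinct types $i,i'$ is $\omega_i+\omega_{i'}$. This is a star with the central types at its center.

The instance has polynomial size, and $\Gamma=D+2\eta\log\kappa$ lies in $[\gamma-2\eta,\gamma]$.

\subsection{Reduction to Logistic Regression}
Summing a feasible plan over the blocks gives a table $q$ of the form
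\begin{equation}\label{eq:logistic}
q_{r1}=f_rp_r,\qquad q_{r0}=f_r(1-p_r),\qquad p_r=\frac1{1+e^{-t_r}},\qquad t_r=b+\bs u_r^T\bs x,
\end{equation}
where $\bs f$ is a positive probability vector and $b\in\Rbb$. Let $y=\sum_rq_{r1}$, write $f(\cdot)$ for the mass of a set of classes, and let $\mathrm{kl}$ denote the binary Kullback--Leibler divergence. Define
\[
G(q)=\KL(\hat q\|q)+\eta\,\KL(\bs f\|\hat{\bs f})+\eta\,\mathrm{kl}(y\|\eta)-\frac\Gamma2\big(f(\Vc)+y\big).
\]

\begin{lemma}\label{lemma:reduce}
There is a number $F_0$, computable to any fixed accuracy in polynomial time, such that every feasible plan $\pi$ with block sums $q$ has $F_\delta(\pi)\ge F_0+G(q)-2\eta$. Conversely, every table of the form \eqref{eq:logistic} comes from a feasible plan with $F_\delta(\pi)\le F_0+G(q)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

Moving a small mass away from the bulk of the data costs about one unit of likelihood per unit of mass. It earns $\Gamma/2\le1$ if one partner is central and $\Gamma>1$ if both are. The model therefore wants to match many vertex classes to item class $1$, and the edge classes allow this only for an independent set.

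In the estimates below we use the chain rule in the form
\begin{equation}\label{eq:chain}
\mathcal L-\log2\le\KL(\hat q\|q)-\KL(\hat{\bs f}\|\bs f)\le\mathcal L,
\qquad
\mathcal L=\sum_r\Big(\hat q_{r1}\log\frac1{p_r}+\hat q_{r0}\log\frac1{1-p_r}\Big).
\end{equation}

\begin{proposition}\label{prop:gap}
\textup{(i)} If the graph has an independent set of size at least $N/4$, then some $q$ has $G(q)\le-\psi(\gamma)+21\eta\ell$.

\noindent\textup{(ii)} If $G(q)<-11\eta\ell$, then $\{k:x_k>\eta\}$ is an independent set of size greater than $e^{-1/\eta}N$.
\end{proposition}
\begin{proof}
(i) Let $I$ be the independent set. Take $b=-\ell$, $x_k=2\ell$ for $k\in I$, and $x_k=-2\ell$ otherwise. Take $\bs f=\gamma^{-1}\hat{\bs f}+(1-\gamma^{-1})\,\mathrm{unif}(I)$. Then $t_0=-\ell$, vertices have $t_r\in\{\ell,-3\ell\}$, and edges have $t_r\in\{-\ell,-\ell-4L\ell\}$.

Both logarithms in $\mathcal L$ are at most $|t_r|+1$, and the second is at most $\eta$ when $t_r\le-\ell$. So class $0$, the vertices and the edges contribute at most $3\eta\ell$, $4\eta\ell$ and $7\eta\ell$ to $\mathcal L$. Since $\bs f\ge\hat{\bs f}/\gamma$, we get $\KL(\hat q\|q)\le\log\gamma+14\eta\ell$. Next, $f_r/\hat f_r\le4/\eta$ for all $r$, so $\KL(\bs f\|\hat{\bs f})\le3\ell$. Also $\mathrm{kl}(y\|\eta)\le\ell$. Finally $p_k\ge1-\eta$ on $I$, so
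\[
\frac\Gamma2\big(f(\Vc)+y\big)\ge\Big(\frac\gamma2-\eta\Big)(2-\eta)\Big(1-\frac1\gamma\Big)\ge\gamma-1-3\eta .
\]
Adding these bounds proves (i).

(ii) Since $G(q)<0$, we have $\KL(\hat q\|q)\le2$, and so $\mathcal L\le3$ by \eqref{eq:chain}. We have $\hat q_{01}\ge\eta/2$ and $\log(1/p_0)\ge-b$, which gives $-b\le6/\eta$. For an edge $r=\{k,l\}$ we have $\hat q_{r0}\ge\eta/(2E)$ and $-\log(1-p_r)\ge t_r$, which gives $t_r\le6E/\eta$. Hence $x_k+x_l=(t_r-b)/L\le2\eta$, and $I=\{k:x_k>\eta\}$ is independent.

Suppose that $|I|\le e^{-1/\eta}N$. Put $\Delta=(1-f_0)+p_0\le2$. Vertices outside $I$ have $p_k\le p_0+\eta$, so $y\le p_0+\eta+f(I)+f(\Ec)$. As $\Gamma\le2$,
\[
\frac\Gamma2\big(f(\Vc)+y\big)\le\Delta+f(I)+\eta .
\]
We now apply the data processing inequality twice. For the event $I$, which has $\hat f(I)\le e^{-1/\eta}$, it gives
\[
\eta\,\KL(\bs f\|\hat{\bs f})\ge f(I)-\eta .
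\]
For the cell $(0,0)$ we have $\hat q_{00}\ge1-3\eta$, whose binary entropy is at most $3\eta\ell$, and $-\log q_{00}\ge\Delta$. Hence
\[
\KL(\hat q\|q)\ge(1-3\eta)\Delta-3\eta\ell\ge\Delta-6\eta-3\eta\ell .
\]
Together these give $G(q)\ge-8\eta-3\eta\ell\ge-11\eta\ell$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:hard}.}
Fix $\eta$ with $34\eta\ell<\epsilon/2$, and take $\epsilon_0=e^{-1/\eta}$. If no independent set is larger than $\epsilon_0N$, then Lemma~\ref{lemma:reduce} and Proposition~\ref{prop:gap} show that every feasible plan has $F_\delta\ge F_0-13\eta\ell$. If there is one of size at least $N/4$, an algorithm with error $\psi(\gamma)-\epsilon$ returns a plan with
\[
F_\delta\le F_0-\epsilon+21\eta\ell<F_0-13\eta\ell-\epsilon/2 .
\]
Evaluating $F_\delta-F_0$ at the output to accuracy $\epsilon/8$ separates the two cases. \hfill$\blacksquare$

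\subsection{Spurious Minima and the Triangle Inequality}
The same construction shows, without any complexity assumption, that Proposition~\ref{prop:global} cannot be extended.

\begin{corollary}\label{cor:spurious}
For every $\gamma>1$, there is an instance with bilinear costs, uniform empirical marginals and $\Gamma\le\gamma$ that has a local minimizer which is not global.
\end{corollary}
\begin{proof}
We may assume that $\gamma\le2$ is rational. Use case (a) for the graph consisting of one edge $\{k,l\}$, with $34\eta\ell<\psi(\gamma)$. By Proposition~\ref{prop:gap}(i), the minimum value $F^\star$ is below $F_0-13\eta\ell$. If $x_k=x_l$, the set in Proposition~\ref{prop:gap}(ii) is either empty or not independent, so $F_\delta\ge F_0-13\eta\ell$. By symmetry, $F^\star$ is attained both where $x_k>x_l$ and where $x_k<x_l$.

Add a small $\theta>0$ to $\hat q_{k1}$ and $\hat q_{l0}$, and subtract it from $\hat q_{k0}$ and $\hat q_{l1}$. The table stays positive and keeps its marginals, and the objective becomes $F_\delta-\theta(x_k-x_l)$. Its global minimum is now below $F^\star$. Its minimum over the closed region $x_k\le x_l$ is attained, is at least $F^\star$, and is at most $F^\star+O(\theta)$. For small $\theta$ this minimum is not attained on $x_k=x_l$, so it is a local minimum.
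\end{proof}

The metric assumption is essential. In case (a), replace each ground cost by the non-metric matrix with $(i,i')$ entry $\omega_i$. Its entries lie in $[0,\gamma/2]$, and Lemma~\ref{lemma:reduce} holds with the same function $G$ (see Appendix~\ref{app:reduce}). For general nonnegative ground costs, NP-hardness therefore already occurs arbitrarily close above $\delta\max\{D_u,D_v\}=1/2$.

\section{Conclusion}\label{conclusion}
For convex cost classes, RIOT has a convex reformulation and no spurious stationary points when $\Gamma\le1$. Both properties can fail just above this value. Since $\Gamma$ is known before any fitting, it tells the user which values of $\delta$ come with a global guarantee. For larger values, reducing $\delta$ to the threshold loses at most $\psi(\Gamma)$, and for $\Gamma\le2$ no polynomial-time method has a better worst-case guarantee unless $\mathrm P=\mathrm{NP}$.

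Several questions remain. For $\Gamma>2$ we only know that the optimal error lies between $\psi(2)$ and $\psi(\Gamma)$. Our hard instances use large $\lambda_u,\lambda_v$ and star metrics, so the threshold may be higher for a prescribed regularization level or for Euclidean ground metrics. For nonlinear kernels we have settled the optimization over the marginals below the threshold, but not the optimization over the interaction matrix.

\appendix
\section{Proof of Lemma~\ref{lemma:stationary}}\label{app:stationary}
\begin{proof}
Let $C$ be the cost at the stationary point. Let $X\in\Xc$ have cost $C'\in\Cc$, and put $Y=X-\log\pi$. For $\theta\in[0,1]$, let $\pi_\theta$ be the normalization of $\pi\odot e^{\theta Y}$. It is the regularized plan for the cost $C+\theta(C'-C)\in\Cc$ and its own marginals. This defines a smooth feasible curve in $(C,\bs\mu,\bs\nu)$, so the derivative of $F_\delta(\pi_\theta)$ at $0$ is nonnegative.

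The derivative of $\log(\pi_\theta)_{ij}$ at $0$ is $Y_{ij}-\langle\pi,Y\rangle$. Since $\sum_{i,j}(z_i+w_j)\pi_{ij}=0$, we obtain
\begin{equation}\label{eq:foc}
0\le-\langle\hat\pi,Y\rangle+\langle\pi,Y\rangle+\sum_{i,j}(z_i+w_j)\pi_{ij}Y_{ij}=\langle\sigma-\hat\pi,Y\rangle .
\end{equation}
Every matrix $Y=\bs a\bs1^T+\bs1\bs b^T$ is admissible, with either sign. Hence $\sigma$ and $\hat\pi$ have the same marginals.

For $P\in\Sigma_{m\times n}$, convexity of $R$ gives
\[
\delta R(P)-\delta R(\pi)\ge\sum_{i,j}(z_i+w_j)(P_{ij}-\pi_{ij})=\langle S,P\rangle-1 .
\]
Multiply this by $t$ and add $-\langle\hat\pi,Y\rangle\ge-\langle\sigma,Y\rangle$, which is \eqref{eq:foc}. The result is \eqref{eq:master}.
\end{proof}

\section{Proof of Lemma~\ref{lemma:key}}\label{app:key}
\begin{proof}
Write $z_+=\max_iz_i$ and $z_-=-\min_iz_i$, and define $w_\pm$ in the same way. We must bound $z_-+w_-$ by $\Gamma$. The statement is symmetric in users and items, so we may assume
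\begin{equation}\label{eq:side}
z_--w_+\ \ge\ w_--z_+ .
\end{equation}
From now on we work on the user side. Put $\tau=\delta/\lambda_u$, $K=e^{-\lambda_uC_u}$ and $\hat\mu_{\max}=\max_i\hat\mu_i$. Write $\pi^{\lambda_u}(C_u,\bs\mu,\hat{\bs\mu})=\diag(\bs\alpha)K\diag(\bs\beta)$, with the free scalar chosen so that $\alpha_i=e^{z_i/\tau}$. Since $K$ is symmetric, $\mu_i=\alpha_i(K\bs\beta)_i$ and $\hat\mu_i=\beta_i(K\bs\alpha)_i$. With $\rho_i=\hat\mu_i/\mu_i>0$,
\begin{equation}\label{eq:Kbeta}
(K\bs\beta)_i=\frac{\hat\mu_i}{\rho_i}\,e^{-z_i/\tau}.
\end{equation}
The equation $\sigma\bs1=\hat{\bs\mu}$ says that $\rho_i=1+z_i+\sum_j(\pi_{ij}/\mu_i)w_j$. Hence
\begin{equation}\label{eq:rho}
1+z_i-w_-\ \le\ \rho_i\ \le\ 1+z_i+w_+ .
\end{equation}
Choose $k,l$ with $z_k=-z_-$ and $z_l=z_+$. By \eqref{eq:rho} and \eqref{eq:side},
\begin{equation}\label{eq:order}
\rho_k\le1-(z_--w_+)\le1-(w_--z_+)\le\rho_l .
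\end{equation}
The entries of $K$ lie in $[e^{-\lambda_uD_u},1]$, so
\begin{equation}\label{eq:diam}
(K\bs\beta)_k\le\bs1^T\bs\beta\le e^{\lambda_uD_u}(K\bs\beta)_l .
\end{equation}
The second inequality is strict if $D_u>0$, because $K_{ll}=1$.

\medskip\noindent\emph{Case 1: $z_-\le w_+$.}
Then $w_-\le z_+$ by \eqref{eq:side}. By \eqref{eq:Kbeta}, \eqref{eq:order} and \eqref{eq:diam},
\[
e^{(z_-+w_-)/\tau}\le e^{(z_-+z_+)/\tau}
=\frac{\hat\mu_l}{\hat\mu_k}\cdot\frac{\rho_k}{\rho_l}\cdot\frac{(K\bs\beta)_k}{(K\bs\beta)_l}\le\kappa_ue^{\lambda_uD_u}.
\]
So $z_-+w_-\le\delta D_u+\tau\log\kappa_u\le\Gamma$. The first inequality is strict if $D_u>0$. If $D_u=0$, the middle expression is at most $\Gamma/2$. In both situations the bound is strict when $\Gamma>0$.

\medskip\noindent\emph{Case 2: $z_->w_+$.}
Then $\rho_k<1$ by \eqref{eq:order}, and so $\rho_k^2<\rho_l$. We bound $\bs\beta^TK\bs\beta$ from both sides. The triangle inequality gives $K_{ki}K_{kj}\le K_{ij}$, so
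\begin{equation}\label{eq:triangle}
(K\bs\beta)_k^2=\sum_{i,j}K_{ki}K_{kj}\beta_i\beta_j\le\bs\beta^TK\bs\beta .
\end{equation}
For the upper bound, consider the probability vector $p_i=\beta_i(K\bs\beta)_i/\bs\beta^TK\bs\beta$. Using $\rho_i=\beta_i(K\bs\alpha)_i/(\alpha_i(K\bs\beta)_i)$, the symmetry of $K$ and the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:amgm}
\sum_ip_i\rho_i=\frac1{\bs\beta^TK\bs\beta}\sum_{i,j}\frac{K_{ij}}2\Big(\beta_i^2\frac{\alpha_j}{\alpha_i}+\beta_j^2\frac{\alpha_i}{\alpha_j}\Big)\ge1 .
\end{equation}
For $\rho>0$ we have $\rho e^{(\rho-1)/\tau}\ge\rho+\rho(\rho-1)/\tau\ge\rho+(\rho-1)/\tau$. Averaging with weights $p_i$ and using \eqref{eq:amgm} gives $\sum_ip_i\rho_ie^{(\rho_i-1)/\tau}\ge1$. By \eqref{eq:Kbeta} and the bound $z_i\ge\rho_i-1-w_+$ from \eqref{eq:rho},
\[
\frac{\bs1^T\bs\beta}{\bs\beta^TK\bs\beta}=\sum_i\frac{p_i}{(K\bs\beta)_i}
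=\sum_i\frac{p_i\rho_ie^{z_i/\tau}}{\hat\mu_i}
\ge\frac{e^{-w_+/\tau}}{\hat\mu_{\max}}\sum_ip_i\rho_ie^{(\rho_i-1)/\tau}
\ge\frac{e^{-w_+/\tau}}{\hat\mu_{\max}} .
\]
Combining this with \eqref{eq:triangle} and \eqref{eq:diam},
\[
(K\bs\beta)_k^2\le\hat\mu_{\max}\,e^{w_+/\tau}\,e^{\lambda_uD_u}\,(K\bs\beta)_l .
\]
Substituting \eqref{eq:Kbeta} on both sides gives
\[
e^{(2z_-+z_+-w_+)/\tau}\le e^{\lambda_uD_u}\cdot\frac{\hat\mu_{\max}\hat\mu_l}{\hat\mu_k^2}\cdot\frac{\rho_k^2}{\rho_l}<e^{\lambda_uD_u}\kappa_u^2 .
\]
By \eqref{eq:side}, $w_-\le z_-+z_+-w_+$. Therefore
\[
z_-+w_-\le2z_-+z_+-w_+<\delta D_u+2\tau\log\kappa_u\le\Gamma .
\]
\end{proof}

\section{Proof of Lemma~\ref{lemma:reduce}}\label{app:reduce}
\begin{proof}
For a coupling $Q$ of $\bs\mu$ and $\hat{\bs\mu}$, the objective defining $d_{\lambda_u}(C_u,\bs\mu,\hat{\bs\mu})$ equals
\[
\langle\bs\omega,\bs\mu+\hat{\bs\mu}\rangle+\eta\Big(\sum_i\mu_i\log\mu_i+\sum_i\hat\mu_i\log\hat\mu_i-1\Big)
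+\Big[\eta\,\KL(Q\|\bs\mu\hat{\bs\mu}^T)-2\sum_i\omega_iQ_{ii}\Big].
\]
The bracket is at most $0$ for the product coupling. By the Gibbs variational principle, for every $Q$ it is at least
\[
-\eta\log\Big(1+e^{D/\eta}\sum_i\mu_i\hat\mu_i\Big)\ge-\eta\,e^{2/\eta}/M\ge-\eta .
\]
Let $c$ be the mass that $\bs\mu$ gives to central types. Then
\[
\langle\bs\omega,\bs\mu\rangle=\frac D2-\frac D2c,
\qquad
\sum_i\mu_i\log\mu_i=\KL(\bs\mu\|\hat{\bs\mu})-\log M-c\log\kappa .
\]
So $d_{\lambda_u}(C_u,\bs\mu,\hat{\bs\mu})$ is an explicit constant, plus $\eta\,\KL(\bs\mu\|\hat{\bs\mu})-\Gamma c/2$, plus an error in $[-\eta,0]$. The same holds on the item side. Let $F_0$ be the sum of the two constants and $-\langle\hat\pi,\log\hat\pi\rangle$. Then
\[
F_\delta(\pi)=F_0+\KL(\hat\pi\|\pi)+\eta\,\KL(\bs\mu\|\hat{\bs\mu})+\eta\,\KL(\bs\nu\|\hat{\bs\nu})-\frac\Gamma2\big(f(\Vc)+y\big)+\mathrm{err},
\]
with $\mathrm{err}\in[-2\eta,0]$.

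Passing to class totals can only decrease the three divergences, which proves the first claim. Conversely, spreading a table of the form \eqref{eq:logistic} evenly over the blocks gives a feasible plan with the same $\bs x$. For this plan the three divergences equal their class-level values, which proves the second claim.

For the non-metric cost with entries $\omega_i$, the terms $\langle\bs\omega,\hat{\bs\mu}\rangle$ and $2\sum_i\omega_iQ_{ii}$ are absent from the first display, and the argument is otherwise unchanged.
\end{proof}

\end{document}
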